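# THE EXACT HETEROGENEITY THRESHOLD FOR ADAM AT EVERY CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider Adam with memory $0\le\beta_1\le\beta_2<1$ on a finite sum whose average has condition number $\kappa$ and whose gradients satisfy $n^{-1}\sum_i\|\nabla f_i\|^2\le C\|\nabla f\|^2$. Recent work proves cyclic convergence for $C<8\kappa/(\kappa+1)^2$ and gives divergent examples for $C>1+4\kappa/(\kappa+1)^2$. For $\kappa>1$, the gap was closed only when $\beta_1=\beta_2=0$ and $\kappa>3+2\sqrt2$. We close it for every $\kappa$ and every such memory pair. With a positive denominator constant, the threshold is
$$C_\star(\kappa)=\max\Big\{1,\ \frac{8\kappa}{(\kappa+1)^2}\Big\}.$$
Above it, Adam escapes to infinity on positive-definite quadratics with a shared minimizer, from all distant points of an open cone and for every bounded nonsummable schedule. When $\beta_2>0$, convergence also holds at the threshold itself. Without memory, the same curve is the threshold for random reshuffling and IID sampling.

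## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) can fail on a finite sum $f=n^{-1}\sum_if_i$ when the component gradients differ too much (Reddi et al., 2018). A standard way to limit the differences is strong growth (Schmidt & Le Roux, 2013; Vaswani et al., 2019):
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|^2\le C\|\nabla f(x)\|^2\qquad\text{for all }x.\tag{1}$$
In the notation of Zhang et al. (2022; 2026), $C=D_1/n$ and $D_0=0$.

Anonymous (2027), cited below as [SHB], asks which values of $C$ guarantee convergence at fixed memory. At condition number $\kappa$, that paper proves convergence below $8\kappa/(\kappa+1)^2$. It also shows that escape along a ray becomes possible exactly above $1+4\kappa/(\kappa+1)^2$. For $\beta_1=\beta_2=0$ and $\kappa>\kappa_\star:=3+2\sqrt2$, it constructs turning trajectories that diverge with $C$ close to one. The region between the curves remained undecided for $1<\kappa\le\kappa_\star$, and for all $\kappa>1$ once Adam has memory. We show that divergence occurs throughout this region.

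**Contributions.**

- **Exact threshold** (Section 3). For $\beta_2>0$, cyclic Adam converges on every problem of the class if and only if $C\le C_\star(\kappa)$.
- **Divergence above the curve** (Section 4). One quadratic instance works for all memory pairs below a prescribed bound and all bounded nonsummable schedules. Each individual component has relative gradient error at most $\sqrt{C-1}$. For short memory, the instance also diverges under every epoch order and under IID sampling.
- **Convergence on the curve** (Section 5). Any positive second-moment memory excludes the equality case of the known descent estimate.

Table 1: The threshold for $C$, with denominator constant $\epsilon>0$.

| Setting | [SHB] | This paper |
|---|---|---|
| Cyclic, $1<\kappa<\kappa_\star$ | between $\frac{8\kappa}{(\kappa+1)^2}$ and $1+\frac{4\kappa}{(\kappa+1)^2}$ | $\frac{8\kappa}{(\kappa+1)^2}$ |
| Cyclic, $\kappa=\kappa_\star$ | between $1$ and $3/2$ | $1$ |
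| Cyclic, $\kappa>\kappa_\star$, $\beta_2>0$ | between $1$ and $1+\frac{4\kappa}{(\kappa+1)^2}$ | $1$ |
| Reshuffling or IID, no memory | at least $C_\star(\kappa)$; tends to $1$ as $\kappa\to\infty$ | $C_\star(\kappa)$ |

**The mechanism.** A coordinate resists sign descent if its input has each sign half of the time. Disagreement between samples can arrange this, at the cost $C=2$. So can a coupling, through the average Hessian, to a rapidly oscillating coordinate. This second method costs conditioning but no variance. Mixing the two with weights $1-\sigma$ and $\sigma$ gives
$$C=\frac{2}{1+\sigma^2},\qquad\kappa=\big(\sqrt{1+\sigma^2}+\sigma\big)^2,\qquad0<\sigma<1,\tag{2}$$
which parametrizes $C=8\kappa/(\kappa+1)^2$. Once the restoring drift is cancelled, a small fraction of tiny gradients can steer the iterates outward.

## 2 SETUP

Let $\mathcal F(\kappa,C)$ consist of the finite sums, with any number $n$ of components and in any dimension $p$, such that:

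- each $\nabla f_i$ is globally Lipschitz;
- $f$ is $C^2$, with $\mu I\preceq\nabla^2f\preceq\kappa\mu I$ everywhere for some $\mu>0$;
- (1) holds.

**Adam.** Following [SHB], write $q=\beta_1$ and $b=\beta_2$, and call the pair *admissible* if $0\le q\le b<1$. From $m_0=v_0=0$, with $G_t=\nabla f_{i_t}(x_{t-1})$, Adam computes coordinatewise
$$m_t=qm_{t-1}+(1-q)G_t,\qquad v_t=bv_{t-1}+(1-b)G_t^2,$$
$$u_t=\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon},\qquad x_t=x_{t-1}-\gamma_tu_t.$$
Here $\epsilon\ge0$ and $0/0=0$. The pair $(\hat m_t,\hat v_t)$ is either $(m_t,v_t)$ or $(m_t/(1-q^t),v_t/(1-b^t))$. All results cover both conventions.

**Orders and schedules.** An epoch consists of $n$ samples. In *cyclic* order each epoch visits $1,\dots,n$. We also consider arbitrary permutations in each epoch. In both cases $\gamma_t=\eta_k/n>0$ throughout epoch $k$. Under IID uniform sampling, $(\gamma_t)$ may be any positive deterministic sequence.

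A schedule is *bounded nonsummable* if $\bar\eta:=n\sup_t\gamma_t<\infty$ and $\sum_t\gamma_t=\infty$. It is *diminishing* if also $\gamma_t\to0$.

## 3 THE EXACT THRESHOLD

Fix $\kappa$ and Adam's parameters. Call $C\ge1$ *safe* if cyclic Adam converges to the minimizer on every member of $\mathcal F(\kappa,C)$, from every initial point and for every diminishing schedule.

**Theorem 1 (Exact threshold).** *Let $\kappa>1$ and $\epsilon>0$, and let $(q,b)$ be admissible. Every $C<C_\star(\kappa)$ is safe, and no $C>C_\star(\kappa)$ is safe. If $b>0$, then $C$ is safe if and only if $C\le C_\star(\kappa)$.*

Safety strictly below the curve is Theorem 21 of [SHB]. The other assertions follow from Theorems 2 and 3 below. The remaining value $\kappa=1$ has threshold $C_\star(1)=2$ by Theorems 3 and 21 of [SHB].

For example, take the default memory $(0.9,0.999)$. At $\kappa=4$ the threshold is $1.28$, whereas divergence was known only above $1.64$. At $\kappa=9$ it is $1$, whereas divergence was known only above $1.36$.

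## 4 DIVERGENCE ABOVE THE CURVE

Since $C_\star(\kappa)<2$ for $\kappa>1$, it suffices to treat $C<2$.

**Theorem 2 (Quadratic counterexamples).** *Fix $\kappa>1$, $C_\star(\kappa)<C<2$ and $\bar b\in(0,1)$. There are positive-definite matrices $H_1,\dots,H_n$ whose average $A$ has condition number $\kappa$ and which satisfy*
$$\|(H_i-A)x\|\le\sqrt{C-1}\,\|Ax\|\qquad\text{for all }i,x.\tag{3}$$
*In particular, $f_i(x)=\frac12x^\top H_ix$ defines a member of $\mathcal F(\kappa,C)$.*

*There are also a nonempty open cone $\mathcal U$ and constants $R_0,c_*,b_0>0$ with the following property. Take any $\epsilon\ge0$, any bounded nonsummable schedule, and any $x_0\in\mathcal U$ with $\|x_0\|\ge R_0(\bar\eta+\epsilon)$. Then*
$$\|x_t\|\ge c_*\Big(\|x_0\|+\sum_{s\le t}\gamma_s\Big)\qquad\text{for all }t\tag{4}$$
*holds in each of these cases:*

1. *under cyclic order, for all $0\le q\le b\le\bar b$;*
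2. *under every sequence of epoch permutations, for all $0\le q\le b\le b_0$;*
3. *under IID sampling, with probability at least $1-\exp(-c_*\|x_0\|/\bar\eta)$, for all $0\le q\le b\le b_0$.*

Adam's updates are bounded, so (4) is the fastest possible order of growth.

*Proof idea.* We first build a sign system with $N$ layers and an expanding planar clock. Layer $0$ stays positive, and each later layer follows a smoothed square wave in the clock angle. Layer $\ell+1$ oscillates much faster than layer $\ell$ can respond, so its effect on the input signs of layer $\ell$ averages to zero. The other large samples cancel in pairs. Amplitudes decrease slowly along the chain, which makes it cheap to cancel the drift of the last layer and the clock.

The growth bound must hold in every direction, including those away from the trajectory. For our choice of inputs the cross terms in the second moment cancel exactly, and this gives (2). Replicating coordinates then produces symmetric matrices, and repeating each matrix many times makes Adam follow the sign system. Appendices A–D give the proof. □

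**Corollary 1 (Random orders).** *Let $q=b=0$, $\epsilon\ge0$ and $\kappa>1$. The threshold is $C_\star(\kappa)$ under random reshuffling with $\eta_k=a(k+1)^{-\alpha}$, and under IID sampling with $\gamma_t=a(t+1)^{-\alpha}$, where $a>0$ and $0<\alpha\le1$.*

*Proof.* Theorem 8 of [SHB] gives almost sure convergence on $\mathcal F(\kappa,C)$ in these settings when $C<8\kappa/(\kappa+1)^2$. Theorem 2 gives divergent instances for every $C>C_\star(\kappa)$. □

At $\epsilon=0$, Corollary 1 is a statement about signSGD.

## 5 CONVERGENCE ON THE CURVE

**Theorem 3 (The boundary is safe).** *Let $\epsilon>0$ and let $(q,b)$ be admissible. Then $C$ is safe if $C<C_\star(\kappa)$, or if $C=C_\star(\kappa)$ and $b>0$.*

*Proof idea.* We use the cubic potential of [SHB]. On the curve, the margin proved there is zero. When $b>0$, however, noise in a coordinate makes the mean of $\sqrt v$ strictly larger than the absolute mean gradient. Equality in the descent estimate would then require both zero noise and equality in (1). Compactness turns this contradiction into a uniform margin (Appendix E). □

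**Corollary 2 (Relative gradient error).** *Let $\kappa>1$ and $\epsilon>0$, and let $(q,b)$ be admissible with $b>0$. Replace (1) by $\|\nabla f_i-\nabla f\|\le\rho\|\nabla f\|$ for every $i$. Cyclic convergence is guaranteed if and only if*
$$\rho\le\frac{\sqrt{\max\{0,\,6\kappa-\kappa^2-1\}}}{\kappa+1}.$$

*Proof.* The right side is $\sqrt{C_\star(\kappa)-1}$, and the hypothesis implies (1) with $C=1+\rho^2$. Apply Theorem 3 in one direction and Theorem 2, with (3), in the other. □

## 6 RELATED WORK

**Convergence and divergence of Adam.** Reddi et al. (2018) gave the classical counterexamples, and Heilman & Mohanty (2026) give further online and IID examples. Zhang et al. (2022; 2026) prove convergence when $\beta_2$ is large relative to the problem, and divergence in a region of smaller $\beta_2$. Here, as in [SHB], the memory is fixed before the problem is chosen.

**The closest work.** We use several ideas of [SHB]: the cubic potential, an identity between moving averages, and long blocks of equal samples. Its memoryless example already has a chain of increasingly fast layers, planar clocks, and a replication by permutations controlled by an exchange argument. The new ingredients here are the square-wave system attaining every point of (2), its global second-moment bound, a transfer to positive memory that allows inputs to vanish, and the equality analysis.

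**Sign dynamics and dither.** Adam's relation to sign descent is studied by Balles & Hennig (2018) and Ma et al. (2020). Karimireddy et al. (2019) show that skewed noise can misdirect signSGD. Averaging a nonlinearity with a fast periodic signal is the dither method of control theory (Zames & Shneydor, 1976; Iannelli et al., 2006). Comparing discrete iterates with a differential inclusion is standard in stochastic approximation (Benaïm et al., 2005).

## 7 CONCLUSION

For cyclic Adam with $\epsilon>0$, the heterogeneity tolerated in the worst case is exactly $\max\{1,8\kappa/(\kappa+1)^2\}$, whatever the admissible memory. Our examples have very large $n$ and $p$, which we do not estimate. Three cases remain open: random orders with long memory, the convergence side when $\epsilon=0$ and $q<b$, and the single value $C=C_\star(\kappa)>1$ when $b=0$.

## GUIDE TO THE PROOFS

Appendix A proves two general lemmas. Appendix B builds the sign system, Appendix C realizes it by positive-definite matrices, and Appendix D completes Theorem 2. Appendix E proves Theorem 3.

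**Notation.** Put $\operatorname{Sgn}z=\{\operatorname{sgn}z\}$ for $z\ne0$ and $\operatorname{Sgn}0=[-1,1]$. For a real random variable $Z$, put
$$\mathbb E\operatorname{Sgn}Z=\big[\,2\Pr(Z>0)-1,\ 1-2\Pr(Z<0)\,\big].$$
We identify linear functionals with their coefficient vectors.

## A TRAJECTORY TOOLS

### A.1 Bounds on the update

**Lemma 1.** *Let $0\le q\le b\le\bar b<1$ and consider one coordinate.*

1. *Always $|u_t|\le(1-b)^{-3/2}\le\Gamma:=(1-\bar b)^{-3/2}$.*
2. *Suppose $|G_{t_0}|\ge c_0R>0$ and $|G_t|\le K_0R$ for all $t\le t_1$, where $t_1\ge t_0$. Then $\sum_{t_0<t\le t_1}|u_t|\le t_1-t_0+K'$, with $K'$ depending only on $\bar b$ and $K_0/c_0$.*
3. *For a periodic input, the periodic raw moments satisfy $\mathbb E[m^2/v]\le1$, where $\mathbb E$ averages over a period.*

*Proof.* The case $b=0$ is immediate, so let $b>0$. Define
$$z_t=qz_{t-1}+(1-q)G_t^2,\qquad h_t=qh_{t-1}+(1-q)v_t,\qquad z_0=h_0=0.$$
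Cauchy–Schwarz and $q\le b$ give $m_t^2\le z_t\le v_t/(1-b)$. Also $|u_t|\le(1-q^t)^{-1}|m_t|/\sqrt{v_t}$. This proves part 1, together with
$$|u_t|\le|m_t|/\sqrt{v_t}+\Gamma q^t.\tag{5}$$

Put $\vartheta=(b-q)/(1-b)$. The sequences $z_t-v_t$ and $\vartheta(v_t-h_{t-1})$, with $h_{-1}=0$, both start at zero and solve $\Delta_t=q\Delta_{t-1}+\vartheta(v_t-v_{t-1})$. They are therefore equal; this is identity (14) of [SHB]. After the first nonzero input it follows that
$$\frac{m_t^2}{v_t}\le1+\vartheta\Big(1-\frac{h_{t-1}}{v_t}\Big)\le1+\vartheta\log\frac{v_t}{h_{t-1}}\le1+\frac{\vartheta}{1-q}\log\frac{h_t}{h_{t-1}}.\tag{6}$$
The last step uses concavity of the logarithm.

For part 2, combine (5), (6) and $|a|\le(1+a^2)/2$. The logarithms telescope, and
$$h_{t_0}\ge(1-\bar b)^2c_0^2R^2,\qquad h_{t_1}\le K_0^2R^2,\qquad\frac{\vartheta}{1-q}\le\frac1{1-\bar b}.$$

For part 3, a zero input is trivial. Otherwise take the periodic solutions $z,h$. The same identity holds by uniqueness of periodic solutions, and we sum (6) over a period. □

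### A.2 Expanding traps

A *field* $\Phi$ assigns a compact box to each point of a Euclidean space, with $0\in\Phi(0)$. A *solution* is a Lipschitz path with $X'\in\Phi(X)$ almost everywhere.

A *trap* for $\Phi$ is a triple $(r,e,T)$ with the following properties. The functions $r,e\ge0$ are continuous and positively homogeneous of degree one. The set $K=\{r=1,\ e\le1\}$ is compact, and $\{e<r\}$ is nonempty. Every solution on $[0,T]$ starting in $K$ satisfies
$$\min_{[0,T]}r(X)>\tfrac12,\qquad r(X(T))>\tfrac32>e(X(T)).\tag{7}$$

**Lemma 2.** *Let $X^k$ be uniformly Lipschitz paths on $[0,T]$ with bounded initial points. Suppose that for every $x\ne0$ and $a>0$ there is a neighborhood $O$ of $x$ such that, for fixed $t<t'$ and all large $k$,*
$$X^k([t,t'])\subset O\quad\Longrightarrow\quad\operatorname{dist}\Big(\frac{X^k(t')-X^k(t)}{t'-t},\Phi(x)\Big)\le a.\tag{8}$$
*Then a subsequence converges uniformly to a solution of $\Phi$.*

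*Proof.* Arzelà–Ascoli gives a Lipschitz limit $X$. Let $X$ be differentiable at $t$, with $x=X(t)\ne0$. For $t'$ close to $t$, the premise of (8) holds for large $k$ in the subsequence. Let $k\to\infty$, then $t'\downarrow t$, then $a\downarrow0$. This gives $X'(t)\in\Phi(x)$. On the set $\{X=0\}$, we have $X'=0\in\Phi(0)$ almost everywhere. □

The inequalities (7) are strict. If the paths in Lemma 2 start in the set $K$ of a trap, they therefore cannot all violate (7).

## B A SIGN SYSTEM ON THE CRITICAL CURVE

**Proposition 1.** *Let $0<\sigma<1$ and $C>2/(1+\sigma^2)$. There are a positive-definite $d\times d$ matrix $B$, bounded random linear functionals $\xi_1,\dots,\xi_d$, and speeds $V_j>0$ such that:*

1. *$\operatorname{cond}(B)=(\sqrt{1+\sigma^2}+\sigma)^2$;*
2. *$\mathbb E\xi_j(y)=(By)_j$ and $\sum_j\operatorname{Cov}(\xi_j)\prec(C-1)B^2$;*
3. *the field $\Phi_j(y)=-V_j\,\mathbb E\operatorname{Sgn}\xi_j(y)$ has a trap $(r,e,1)$ with $r(y)\le\|y\|$.*

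The proof occupies this appendix. We choose, in this order, a small $\tau\in(0,\frac12)$, a large integer $N$, a small $\nu>0$, and positive odd integers $k_1,\dots,k_N$. Put
$$a_\ell=(1+\tau)^{N-\ell},\qquad\delta=\tau^2/25.$$

### B.1 The average matrix

There are $d=2N+3$ coordinates. These are the *layer coordinates* $y_\ell^\pm$ for $0\le\ell<N$, and three *core coordinates* $\bar y_N,c_1,c_2$. For $\ell<N$ put
$$\bar y_\ell=\frac{y_\ell^++y_\ell^-}{\sqrt2},\qquad w_\ell=\frac{y_\ell^+-y_\ell^-}{\sqrt2}.$$
This change of variables is orthogonal. With $c=(c_1,c_2)$, define
$$y^\top By=\|c\|^2+\sum_{\ell=0}^N\bar y_\ell^2+\sum_{\ell=0}^{N-1}\big[2\sigma w_\ell\bar y_{\ell+1}+(1+2\sigma^2)w_\ell^2\big].$$
Each pair $(\bar y_{\ell+1},w_\ell)$ carries a block with eigenvalues $1+\sigma^2\pm\sigma\sqrt{1+\sigma^2}$. The remaining eigenvalues equal $1$ and lie between these two. This proves part 1.

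Set $w_{-1}=0$ and $z_\ell=\bar y_\ell+2\sigma w_{\ell-1}$ for $0\le\ell\le N$. Differentiation gives
$$\sqrt2\,(By)_\ell^\pm=z_\ell-\sigma w_{\ell-1}\pm(\sigma z_{\ell+1}+w_\ell).\tag{9}$$
The core entries of $By$ are $z_N-\sigma w_{N-1}$, $c_1$ and $c_2$. Hence
$$\|By\|^2=\|c\|^2+z_0^2+(1+\sigma^2)\sum_{\ell=1}^N(z_\ell^2+w_{\ell-1}^2).\tag{10}$$

### B.2 The inputs and their second moment

Each $\xi_j$ equals $\xi_j^0/(1-\tau)$ with probability $1-\tau$ and $\xi_j^1$ with probability $\tau$. The first part carries the mean, and the second steers.

For $\ell<N$ define linear functionals
$$\sqrt2\,D_\ell^\pm=(1-\tau)z_\ell-w_{\ell-1}\pm(z_{\ell+1}+w_\ell),\qquad\sqrt2\,Q_\ell^\pm=\Big(1+\frac{\sigma\tau}{1-\sigma}\Big)z_\ell\pm w_\ell.$$
Let $\zeta$ be uniform on the unit circle. For the coordinate $y_\ell^\pm$ put
$$\xi_j^0=\begin{cases}D_\ell^\pm&\text{with probability }\sigma,\\(2+\tau)(Q_\ell^\pm+\nu\zeta^\top c)&\text{with probability }(1-\sigma)/2,\\-\tau(Q_\ell^\pm+\nu\zeta^\top c)&\text{with probability }(1-\sigma)/2.\end{cases}\tag{11}$$
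Its mean is $\sigma D_\ell^\pm+(1-\sigma)Q_\ell^\pm$, which equals $(By)_\ell^\pm$ by (9). For a core coordinate put
$$\xi_j^0=(By)_j\pm2\bar y_0/a_0,\tag{12}$$
with equally likely signs.

For every $j$, let $\psi_j$ be a random functional of norm one, specified in B.3. Independently of $\psi_j$, take $\xi_j^1=\nu\psi_j$ with probability $2/3$ and $\xi_j^1=-2\nu\psi_j$ with probability $1/3$. Then
$$\mathbb E\xi_j^1=0,\qquad\mathbb E\xi_j^1(y)^2\le2\nu^2\|y\|^2,\qquad\mathbb E\operatorname{sgn}\xi_j^1(y)=\tfrac13\mathbb E\operatorname{sgn}\psi_j(y).\tag{13}$$
Thus $\mathbb E\xi_j(y)=(By)_j$.

To bound the second moment, first set $\tau=\nu=0$ in (11) and omit the random term in (12). The two coordinates of layer $\ell$ contribute
$$\sigma\big[(z_\ell-w_{\ell-1})^2+(z_{\ell+1}+w_\ell)^2\big]+2(1-\sigma)(z_\ell^2+w_\ell^2).$$
By convexity, the coordinate $\bar y_N$ contributes
$$(z_N-\sigma w_{N-1})^2\le\sigma(z_N-w_{N-1})^2+2(1-\sigma)z_N^2.$$
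When we sum, the products $z_\ell w_{\ell-1}$ cancel. The total is at most
$$\|c\|^2+(2-\sigma)z_0^2+2\sum_{\ell=1}^N(z_\ell^2+w_{\ell-1}^2)\le\frac2{1+\sigma^2}\|By\|^2.$$
Here we used (10) and $(2-\sigma)(1+\sigma^2)=2-\sigma(1-\sigma)^2\le2$.

Restoring $\tau$ changes each coefficient by $O(\tau)$. Each layer involves at most four of the variables $z_\ell,w_\ell$, and each variable occurs in at most two layers. The total change is therefore $O(\tau)\|By\|^2$, uniformly in $N$. The random terms in (12) add $12z_0^2/((1-\tau)a_0^2)$, and the terms containing $\nu$ add $O(N\nu^2)\|y\|^2$. Consequently
$$\sum_j\mathbb E\xi_j(y)^2\le\Big[\frac2{1+\sigma^2}+O\big(\tau+a_0^{-2}+N\nu^2\big)\Big]\|By\|^2,$$
with a constant depending only on $\sigma$. Choose $\tau$, then $N$, then $\nu$, so that the bracket is less than $C$. Subtracting $\|By\|^2$ proves part 2, whatever the laws of the $\psi_j$.

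### B.3 Steering

Write $c=r(\cos\theta,\sin\theta)$ with $r=\|c\|$. Fix a smooth odd function $\chi:\mathbb R\to[-1,1]$ equal to $1$ on $[1,\infty)$. Put
$$\varphi_0=1,\qquad\varphi_\ell(\theta)=\chi(k_\ell\sin k_\ell\theta)\quad(1\le\ell\le N).$$
Assign a target $Y_j(\theta)$ to each coordinate:
$$y_\ell^\pm:\ a_\ell\varphi_\ell/\sqrt2,\qquad\bar y_N:\ \varphi_N,\qquad c_1:\ \cos\theta,\qquad c_2:\ \sin\theta.$$
Let $F_j=Y_j+Y_j'$. We choose $\psi_j$ and $V_j$ so that
$$-\tfrac13\tau V_j\,\mathbb E\operatorname{sgn}\psi_j(y)=F_j(\theta)\qquad\text{whenever }c\ne0\text{ and }\bar y_0>0.\tag{14}$$

In layer $0$, $F_j$ is a positive constant. Take $\psi_j=-\bar y_0$ and $V_j=3F_j/\tau$.

Every other $F_j$ is smooth, is not identically zero, and satisfies $F_j(\theta+\pi)=-F_j(\theta)$. Integrating over the two half-circles gives
$$\int_0^{2\pi}F_j'(\alpha)\operatorname{sgn}\sin(\theta-\alpha)\,d\alpha=4F_j(\theta).$$
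Put $I_j=\int_0^{2\pi}|F_j'|>0$, draw $\alpha$ with density $|F_j'|/I_j$, and set
$$\psi_j=-\operatorname{sgn}(F_j'(\alpha))\,(c_2\cos\alpha-c_1\sin\alpha),\qquad V_j=\frac{3I_j}{4\tau}.$$
Since $c_2\cos\alpha-c_1\sin\alpha=r\sin(\theta-\alpha)$, this gives (14).

The common speed $V_{(\ell)}$ of layer $\ell$ does not depend on $k_{\ell+1},\dots,k_N$. We can therefore choose the odd frequencies successively so that
$$k_{\ell+1}\ge140\,V_{(\ell)}/\delta\qquad(0\le\ell<N).\tag{15}$$

### B.4 The trap

Define
$$e(y)=\delta^{-1}\max_j|y_j-rY_j(\theta)|,$$
with $rY_j(\theta)=0$ at $c=0$. The functions $r,e$ are continuous and homogeneous, $K$ is compact, and $Y(\theta)\in\{e<r\}$. It remains to prove (7).

On the open set $\Omega=\{e<2r\}$ we have
$$|\bar y_\ell-ra_\ell\varphi_\ell|\le3\delta r,\qquad|w_\ell|\le3\delta r,\qquad|z_\ell-ra_\ell\varphi_\ell|\le9\delta r.\tag{16}$$
For a core coordinate this gives
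$$|(By)_j|\le(1+6\delta)r<2(1-3\delta)r\le2\bar y_0/a_0.$$
The two values in (12) thus have opposite signs. The signs in the last two cases of (11) also cancel. These values and the steering inputs vanish with probability zero on $\Omega$. By (13) and (14), the field on $\Omega$ is
$$\Phi_j(y)=\begin{cases}\{F_j(\theta)\}&\text{for a core coordinate},\\F_j(\theta)-(1-\tau)\sigma V_{(\ell)}\operatorname{Sgn}D_\ell^\pm(y)&\text{for }y_\ell^\pm.\end{cases}\tag{17}$$

By (16), $\sqrt2D_\ell^\pm/r$ is within $24\delta$ of $a_{\ell+1}[(1-\tau^2)\varphi_\ell\pm\varphi_{\ell+1}]$. Write $k=k_{\ell+1}$. Since $a_{\ell+1}\tau^2\ge25\delta$,
$$\operatorname{sgn}D_\ell^\pm=\pm\operatorname{sgn}\sin k\theta\qquad\text{whenever }|\sin k\theta|\ge1/k.\tag{18}$$

Take a solution starting in $K$, and follow it for $t\le1$ while it stays in $\Omega$. The clock equations in (17) read $r'=1$ and $\theta'=1/r$. Thus $r=1+t$ and $\theta=\theta_0+\log(1+t)$, and $(rY_j(\theta))'=F_j(\theta)$.

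The errors $y_j-rY_j(\theta)$ of the core coordinates are therefore constant. The error of $y_\ell^\pm$ changes by at most $V_{(\ell)}|\int_0^tS|$, where $S$ is measurable and takes values in $\operatorname{Sgn}D_\ell^\pm$. We bound this integral using $dt=r\,d\theta$ and $1\le r\le2$:

- The primitive of $\operatorname{sgn}\sin k\theta$ that vanishes at $\theta_0$ is bounded by $\pi/k$. Integration by parts bounds the time integral of this square wave by $3\pi/k$.
- The set $\{|\sin k\theta|<1/k\}$ has measure at most $2\pi/k$ on the circle. By (18), replacing $S$ by $\pm\operatorname{sgn}\sin k\theta$ changes the integral by at most $8\pi/k$.

Hence $|\int_0^tS|\le11\pi/k<35/k$. By (15), every error changes by at most $\delta/4$, so $e\le5/4$. The solution cannot leave $\Omega$, and at time $1$ it has $r=2$ and $e\le5/4$. This proves (7) and Proposition 1. □

## C A POSITIVE-DEFINITE LIFT

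**Proposition 2.** *Let $\kappa>1$ and $C_\star(\kappa)<C<2$. There is a finite family $(H_\pi)_{\pi\in\Pi}$ of symmetric matrices satisfying (3), whose average $A$ is positive definite with condition number $\kappa$, such that*
$$\tilde\Phi_i(x)=-\frac1{|\Pi|}\sum_\pi\operatorname{Sgn}(H_\pi x)_i$$
*has a trap $(\tilde r,\tilde e,T)$ with $\tilde r(x)\le\|x\|$. Every symmetric matrix satisfying (3) for this $A$ is positive definite.*

*Proof.* Choose $\sigma\in(0,1)$ with $2/(1+\sigma^2)<C$ and $(\sqrt{1+\sigma^2}+\sigma)^2\le\kappa$. For $\kappa<\kappa_\star$ take $\sigma=(\kappa-1)/(2\sqrt\kappa)$. Otherwise take $\sigma$ close to one. Apply Proposition 1.

**Finite laws.** Approximate each law $\xi_j$ weakly by uniform laws on lists of $s$ vectors, with means and covariances converging as $s\to\infty$. Empirical laws do this almost surely. Translate each list so that its mean is exactly the row $B_j$. Also approximate $V_j$ by positive rationals, and call the resulting field $\Phi^s$.

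If $y^s\to y$, then $\xi_j^s(y^s)$ converges in law to $\xi_j(y)$. Apply the portmanteau theorem to the two open half-lines. It shows that $\Phi^s(y')$ lies in any prescribed neighborhood of $\Phi(y)$ once $y'$ is near $y$ and $s$ is large.

Solutions of $\Phi^s$ therefore satisfy (8). By Lemma 2, $(r,e,1)$ is a trap for $\Phi^s$ for all large $s$. The strict covariance bound also persists. Fix such an $s$, and write $\xi_{j,1},\dots,\xi_{j,s}$, $V_j$ and $\Phi$ for the finite system. Put
$$\Sigma=\sum_j\operatorname{Cov}(\xi_j)\preceq\rho^2B^2,\qquad\rho=\sqrt{C-1}<1.$$

**Matrices.** Choose a large integer $M$ such that each $M_j=(MV_j)^2$ is an integer multiple of $s$ and is at least $2$. Split $p=\sum_jM_j$ coordinates into groups of sizes $M_j$. Define an isometry $P:\mathbb R^d\to\mathbb R^p$ by $(Py)_i=y_j/\sqrt{M_j}$ for $i$ in group $j$.

Let $\Pi$ be the set of maps $\pi:\{1,\dots,p\}\to\{1,\dots,s\}$ that take all values equally often within each group. For $i$ in group $j$, let row $i$ of $Z_\pi$ be $(\xi_{j,\pi(i)}-B_j)/\sqrt{M_j}$. Then
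$$P^\top Z_\pi=0,\qquad Z_\pi^\top Z_\pi=\Sigma,\qquad\sum_\pi Z_\pi=0.$$
With $\Lambda=\kappa\lambda_{\min}(B)\ge\lambda_{\max}(B)$, set
$$A=PBP^\top+\Lambda(I-PP^\top),\qquad H_\pi=A+Z_\pi P^\top+PZ_\pi^\top.$$
The average is $A$, and $\operatorname{cond}(A)=\kappa$. For $x=Py+w$ with $P^\top w=0$,
$$\|(H_\pi-A)x\|^2=y^\top\Sigma y+\|Z_\pi^\top w\|^2\le\rho^2\big(\|By\|^2+\Lambda^2\|w\|^2\big)=\rho^2\|Ax\|^2.$$
This is (3).

If a symmetric $H$ satisfies (3), then $(H-A)A^{-1}$ has spectral radius at most $\rho$. So does the similar symmetric matrix $A^{-1/2}(H-A)A^{-1/2}$. Hence $H\succeq(1-\rho)A\succ0$.

**Groups do not spread.** Let $i\ne i'$ lie in group $j$, and let $\pi'$ be $\pi$ with the values at $i,i'$ exchanged. Then $H_{\pi'}$ is the conjugate of $H_\pi$ by this transposition. It follows that
$$(H_\pi x)_i-(H_{\pi'}x)_{i'}=\big[(H_\pi)_{ii}-(H_\pi)_{ii'}\big](x_i-x_{i'}).$$
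The bracket equals $\Lambda+(\xi_{j,\pi(i)}-\xi_{j,\pi(i')})_j/M_j$. Take $M$ large enough that all these brackets are positive.

If $z>z'$, then $\min\operatorname{Sgn}z\ge\max\operatorname{Sgn}z'$. Summing over the bijection $\pi\mapsto\pi'$ shows that $x_i>x_{i'}$ implies $\max\tilde\Phi_i(x)\le\min\tilde\Phi_{i'}(x)$. Let $\operatorname{gap}(x)$ be the largest difference between two coordinates of one group. We have shown that the gap is nonincreasing along solutions.

**The lifted trap.** Put $T=1/M$ and
$$\tilde r(x)=r(P^\top x),\qquad\tilde e(x)=\max\{e(P^\top x),\ \operatorname{gap}(x)/\delta'\}.$$
For every $\delta'>0$, all requirements for a trap other than (7) hold. Suppose (7) fails for solutions $X^k$ with $\delta'_k\to0$. Their gaps stay at most $\delta'_k$, so the paths $y^k(t)=P^\top X^k(t/M)$ violate (7) for $(r,e,1)$.

If $y^k(t)$ is close to a fixed $y$ and $k$ is large, then $X^k(t/M)$ is close to $Py$. For $i$ in group $j$ we then have
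$$\operatorname{Sgn}(H_\pi X^k(t/M))_i\subset\operatorname{Sgn}(H_\pi Py)_i=\operatorname{Sgn}\xi_{j,\pi(i)}(y).$$
Average over $\pi$, sum over the group, and use $\sqrt{M_j}/M=V_j$. This gives $(y^k)'(t)\in\Phi(y)$ at almost every such time. Thus (8) holds, and Lemma 2 gives a contradiction. □

## D FROM THE TRAP TO THE ADAM ITERATES

Take the family of Proposition 2, drop the tildes, and put $n_0=|\Pi|$.

### D.1 The finite sum

Near a zero input, Adam's update can exceed one in magnitude, whereas $\operatorname{Sgn}0=[-1,1]$. Lemma 1(2) removes this excess on average, provided a substantial input came first. We add components that guarantee such an input in every epoch.

With $\mathbf e_i$ the standard basis, the *guards* are the $n_1=p(p+1)$ matrices
$$A\pm\nu'(\mathbf e_i\mathbf e_k^\top+\mathbf e_k\mathbf e_i^\top),\qquad i\le k.$$
Choose $\nu'>0$ small enough that they satisfy (3). For each $x\ne0$ and each $i$, some guard $H$ has $(Hx)_i\ne0$. Indeed, if $x_k\ne0$, the two guards indexed by $\{i,k\}$ give different values.

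Our list consists of the guards, once each, followed by a block of $L$ copies of each $H_\pi$. It has $n=n_1+Ln_0$ positive-definite members, has average $A$, and satisfies (3). We fix $L$ below.

### D.2 One expansion stage

Put $K_1=\max_{x\in K}\|x\|+\sqrt p\,\Gamma(T+1)$. A *stage of radius $R$* begins at an epoch boundary where $r(x)=R>0$, $e(x)\le R$, and all earlier iterates have norm at most $K_1R$. It ends at the first epoch boundary where its steps sum to at least $TR$.

If $\bar\eta\le R$, Lemma 1 keeps every iterate of the stage within norm $K_1R$. All inputs up to the end of the stage then have magnitude at most $2\Lambda K_1R$.

Call the stage *$\omega$-balanced* if, for each $\pi$ and each initial segment of the stage,
$$\Big|\sum_t\gamma_t\big(\mathbf 1\{i_t\text{ belongs to block }\pi\}-L/n\big)\Big|\le\omega R.$$

**Lemma 3.** *There is $\omega\in(0,\bar b)$ with the following property. Suppose $L\ge1/\omega$ and $\bar\eta+\epsilon\le\omega R$, and suppose that either*

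*(a) the order is cyclic and $q\le b\le\bar b$, or*

*(b) the stage is $\omega$-balanced and $q\le b\le\omega$.*

*Then $r>R/2$ throughout the stage, and its endpoint satisfies $r>\frac32R>e$.*

*Proof.* Otherwise there is a sequence of failing stages with $\omega\to0$, all of one type. Divide positions and cumulative steps by $R$, and interpolate linearly. The resulting paths start in $K$, are uniformly Lipschitz, and have durations in $[T,T+\omega]$. By Lemma 2 and the strictness of (7), it suffices to verify (8).

Fix $x\ne0$ and a coordinate $i$. Call a sample *decided* if its matrix $H$ has $(Hx)_i\ne0$. Let $2c_0$ be the least of these nonzero magnitudes. Consider an interval $[t,t']$ on which the scaled path stays within $\Delta$ of $x$. For small $\Delta$, each decided input there equals $R[(Hx)_i+O(\Delta)]$ and has magnitude at least $c_0R$. Constants below may depend on $x$, $\bar b$ and the fixed matrices, but not on $\Delta$ or the stage.

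*Case (a).* Take a complete epoch inside the interval. At the $l$-th sample of a decided block, the recursions give
$$\hat m/R=(Hx)_i+O(\Delta+\bar b^{\,l}),\qquad\hat v/R^2=(Hx)_i^2+O(\Delta+\bar b^{\,l}),$$
and $\hat v/R^2\ge(1-\bar b)c_0^2$. This includes bias correction, because the global sample index is at least $l$. Hence
$$u=\operatorname{sgn}(Hx)_i+O(\Delta+\bar b^{\,l}+\omega).$$

The undecided samples of the epoch form at most $n_0+n_1$ maximal runs. Some guard is decided, so a run that begins the epoch has length at most $n_1$. Every other run directly follows a decided sample. By Lemma 1(1) and (2), the sum of $|u|$ over all undecided samples is at most their number plus $O(1)$. The decided guards contribute $O(1)$.

The sum of the updates over the epoch is therefore within $O(1+L\Delta+L\omega)$ of the interval $L\sum_\pi\operatorname{Sgn}(H_\pi x)_i$. Steps are constant within the epoch, so its mean velocity is within $O(\Delta+\omega)$ of $\Phi_i(x)$. By convexity, the same holds for the mean velocity over all complete epochs in $[t,t']$. The incomplete epochs at the two ends occupy scaled time at most $2\omega$. Taking $\Delta$ small proves (8).

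*Case (b).* Since $q\le b\le\omega$, every decided sample has $u=\operatorname{sgn}(Hx)_i+O(\Delta+\omega)$. Every other sample has $|u|\le(1-\omega)^{-3/2}=1+O(\omega)$. By balance, the samples of block $\pi$ occupy scaled time $(t'-t)/n_0+O(\omega)$, and the guards occupy $O(\omega)$. Again (8) follows. □

### D.3 Proof of Theorem 2

Fix $\omega$ from Lemma 3, and set
$$L=\lceil1/\omega\rceil,\qquad b_0=\omega,\qquad\mathcal U=\{e<r\}.$$
On $\mathcal U$ we have $r(x)\le\|x\|\le K_1r(x)$. If $R_0\ge K_1/\omega$, the run therefore begins with a stage of radius $R^{(0)}=r(x_0)$ that meets the size condition of Lemma 3.

Whenever the conclusion of that lemma holds, the endpoint begins a new stage, of radius $R^{(k+1)}>\frac32R^{(k)}$. Each stage is finite because the schedule is nonsummable. Suppose the conclusion holds at every stage. During stage $k$ we then have
$$\|x_t\|>\tfrac12R^{(k)},\qquad\sum_{s\le t}\gamma_s\le3(T+1)R^{(k)},\qquad\|x_0\|\le K_1R^{(k)}.$$
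These inequalities imply (4).

Under cyclic order, case (a) applies at every stage. This proves part 1.

Under epoch permutations, the balance sums vanish at epoch boundaries and are at most $\bar\eta\le\omega R$ in magnitude between them. Case (b) proves part 2.

Under IID sampling, condition on the history at the start of a stage. Its length is then fixed, and its steps satisfy $\sum\gamma_t^2\le\bar\eta(T+1)R$. By Hoeffding's maximal inequality, it fails to be balanced with probability at most $2n_0\exp[-2\omega^2R/((T+1)\bar\eta)]$. Summing over the first stage at which balance fails bounds the total failure probability by
$$2n_0\sum_{k\ge0}\exp\Big[-\frac{2\omega^2(3/2)^k\|x_0\|}{K_1(T+1)\bar\eta}\Big].$$
For large $R_0$ and small $c_*$, this is at most $\exp(-c_*\|x_0\|/\bar\eta)$. This proves part 3. □

## E CONVERGENCE UP TO AND INCLUDING THE CURVE

We prove Theorem 3. Translate the minimizer to zero and write $g=\nabla f(x)$. Hold $x$ fixed, take the periodic raw moments of the cyclic inputs $\nabla f_i(x)$, and let $U(x)$ be the period average of $u=m/(\sqrt v+\epsilon)$.

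We use the tracking result of [SHB, Lemma 4 and equation (111)]. Suppose the component gradients are globally Lipschitz, the pair is admissible, $\epsilon>0$ and $\eta_k\to0$. Then the epoch starts $X_k=x_{kn}$ satisfy
$$X_{k+1}=X_k-\eta_k\,[U(X_k)+o(1)],\tag{19}$$
with no assumption that they are bounded.

Assume first that $C_\star=8\kappa/(\kappa+1)^2>1$. Put
$$\lambda=\frac{2\kappa\mu}{\kappa+1},\qquad W(x)=\frac\lambda3\sum_j|x_j|^3+\frac\epsilon2\|x\|^2.$$

**A lower bound on the denominator.** Let $s_j=n^{-1}\sum_i(\partial_jf_i(x))^2$. Set $\alpha=n(1-b)b^{n-1}/(1-b^n)\in(0,1]$ for $b>0$, and $\alpha=0$ for $b=0$. Every weight in the periodic average defining $v$ is at least $\alpha/n$.

Let $\bar m$ be the average of the inputs with these same weights. Then $v_j-\bar m_j^2\ge\alpha(s_j-g_j^2)$ and $\mathbb E\bar m_j=g_j$. As in [SHB, Proposition 2], Jensen's inequality gives
$$\mathbb E\sqrt{v_j}\ge a_j:=\sqrt{g_j^2+\alpha(s_j-g_j^2)}.$$

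**The pairing.** We have $g_j=\mathbb E[u_j(\sqrt{v_j}+\epsilon)]$ and $\mathbb Ev_j=s_j$. Lemma 1(3) gives $\mathbb Eu_j^2\le1$. By Cauchy–Schwarz,
$$\nabla W^\top U=x^\top g-\sum_jx_j\,\mathbb E\big[u_j(\sqrt{v_j}-\lambda|x_j|)\big]\ge\mathcal Q:=x^\top g-\sum_j|x_j|E_j,$$
where $E_j=(s_j-2\lambda|x_j|a_j+\lambda^2x_j^2)^{1/2}$.

The function $\mathcal Q$ is continuous and homogeneous of degree two in $(x,g,\sqrt s)$. After normalization, the data lie in the compact set defined by
$$\|x\|=1,\qquad g=\bar Ax\ \text{ for some }\mu I\preceq\bar A\preceq\kappa\mu I,\qquad s_j\ge g_j^2,\qquad\sum_js_j\le C\|g\|^2.$$
For actual data, $\bar A$ is the average Hessian on the segment from the minimizer to the point.

On this set put $t=x^\top g>0$. The spectral bounds give $\|g\|^2\le(\kappa+1)\mu t-\kappa\mu^2$, which is equivalent to $C_\star\|g\|^2\le4\lambda t-2\lambda^2$. Therefore
$$\|E\|^2=\sum_js_j-2\lambda\sum_j|x_j|a_j+\lambda^2\le C_\star\|g\|^2-2\lambda t+\lambda^2\le2\lambda t-\lambda^2\le t^2.$$
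Hence $\mathcal Q\ge t-\|E\|\ge0$.

**Equality is impossible.** If $\mathcal Q=0$, then
$$\sum_js_j=C_\star\|g\|^2,\qquad|x_j|a_j=x_jg_j,\qquad E_j=t|x_j|\quad\text{for all }j.$$
The first identity fails if $C<C_\star$. Suppose instead that $C=C_\star$ and $b>0$.

- If $x_j\ne0$, the second identity forces $a_j=|g_j|$. Since $\alpha>0$, this means $s_j=g_j^2$.
- If $x_j=0$, the third identity gives $s_j=E_j^2=0$, so again $s_j=g_j^2$.

Thus $\sum_js_j=\|g\|^2>0$, which contradicts the first identity because $C_\star>1$. By compactness and homogeneity there is $\delta_0>0$ with
$$\nabla W(x)^\top U(x)\ge\delta_0\|x\|^2\qquad\text{for all }x.$$

**Convergence.** Equation (19), bounded updates and Taylor's theorem give
$$W(X_{k+1})-W(X_k)\le-\eta_k\big[\delta_0\|X_k\|^2-o(1)(1+\|X_k\|^2)\big].$$
Fix $a>0$. At late epochs with $W(X_k)\ge a$, the potential decreases by at least a fixed positive multiple of $\eta_k$. Since $\sum_k\eta_k=\infty$, it falls below $a$ arbitrarily late. An epoch starting below $a$ raises it by only $o(1)$. Hence $\limsup_kW(X_k)\le a$. Letting $a\downarrow0$ gives $X_k\to0$, and the motion within an epoch tends to zero as well.

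Finally, if $C_\star=1$, only $C=1$ needs treatment. All component gradients then coincide, so $U_j=g_j/(|g_j|+\epsilon)$. By (19),
$$f(X_{k+1})-f(X_k)\le-\eta_k\Big[\frac{\|g\|^2}{\|g\|+\epsilon}-o(1)(1+\|g\|)\Big],\qquad g=\nabla f(X_k).$$
Strong convexity and the same level argument, applied to $f-f(0)$, complete the proof. □
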